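\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\def\eps{\varepsilon}
\def\om{\omega}
\def\Id{\mathrm{Id}}

\title{\LARGE \bf
Belief Propagation Min-Sum Algorithm for Linear Programs \\ of Arbitrary Sparsity with Strongly Unbalanced Cycles
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Min-Sum Belief Propagation is known to solve a few families of linear programs, such as matchings and ratio-balanced network flows. In these families every variable enters at most two constraints, and the number of iterations can be exponential in the length of the input.

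We prove convergence for a class that contains matrices of every sparsity pattern. Suppose that the constraint matrix has $m$ nonzero entries, and that in each of its minors the largest term exceeds every other term by a factor of $160m^2$. This holds whenever all cycles are far from being ratio-balanced. Then, for all right-hand sides, capacities and separable convex costs, the unmodified algorithm converges on every variable whose optimal value is unique. For linear costs the number of iterations is polynomial in the length of the input and in $\log(1/\eps)$. Conversely, a tie between the two largest terms of one minor gives a counterexample for a suitable choice of signs, and the factor $160m^2$ cannot be replaced by $o(m)$.
\end{abstract}

\section{INTRODUCTION}

Belief Propagation (BP) is a family of iterative methods for inference and optimization in graphical models \cite{pearl,wainwright}. Its Min-Sum version is dynamic programming when the factor graph is a tree. The same local rules can be run on a graph with cycles, but then they may oscillate or settle on a wrong answer. Gamarnik, Shah and Wei \cite{gamarnik} posed the problem of identifying the broadest class of optimization problems that BP solves.

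For linear programs, convergence has been proved for weighted matchings and $b$-matchings with a tight relaxation \cite{bss,bbcz,smw} and for Min-Cost Network Flow \cite{gamarnik}. Park and Shin \cite{park} unified such results in a general criterion. Among other conditions, it requires a unique integral optimum and at most two constraints per variable. The second restriction comes from the method, which improves a solution along a single path of the computation tree. The resulting iteration bounds are inversely proportional to the margin by which the optimum is unique. With three constraints per variable BP can fail even for independent sets in a bipartite graph \cite{ssw,gamarnik}, and further obstructions are given in \cite{even}. The conditions known for Gaussian and smooth convex models \cite{malioutov,moallemi} require a diagonally dominant Hessian, up to scaling, and do not apply to linear programs.

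Riazanov, Maximov and Chertkov \cite{riazanov} brought the ratios of the coefficients along cycles into this question. They extended the theorem of \cite{gamarnik} to \emph{ratio-balanced} networks, in which the product of these ratios around each cycle equals one. They also asked for useful bounds on the number of iterations.

In this paper we show that BP has much wider scope in the opposite regime. If all cycle ratios are \emph{far} from one, then no restriction on the graph is needed: the matrix may be dense and have any signs. It is even enough that every minor has one dominant term. The costs, capacities and right-hand sides are arbitrary, and the optimum may be fractional or degenerate. For a linear program with $n$ rows and columns in total and binary length $L$, every variable whose optimal value is unique is found to accuracy $\eps$ in
\[ O\big(n^2L\log n+n\log(1/\eps)\big) \]
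iterations (Theorem \ref{main}). To our knowledge, no earlier convergence theorem for unmodified Min-Sum covers linear programs of every sparsity pattern. We also prove a converse (Theorem \ref{sharp}). For matrices with entries $\pm t^{\alpha_{ij}}$ and large $t$, the two theorems determine exactly the exponents for which BP succeeds for all signs and data (Corollary \ref{tropical}).

Our condition is a quantitative form of tropical genericity, as used by Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj} for the simplex method. The part of our theorem that detects infeasibility resembles the solution of tropical inequalities by value iteration \cite{agg}. The proof uses the classical view of optimality conditions as a network of elements that dissipate power \cite{minty}. The new step is to compare different copies of one edge inside the computation tree. If the disagreement between copies does not decay, then tracing the power that sustains it produces a minor whose two largest terms are close.

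\section{PROGRAMS WITH DOMINANT MATRICES}

\subsection{Problem statement}

Let $A=(a_{ij})$ be a real matrix with row set $I$ and column set $J$, and with no zero row or column. Its \emph{factor graph} $G$ is the bipartite graph on $I\cup J$ with an edge $ij$ whenever $a_{ij}\ne0$. Let $n$ and $m$ be the numbers of vertices and edges of $G$. Given convex functions $g_j:\mathbb R\to\mathbb R$ and finite capacities $u_j\ge0$, we consider the problem
\begin{equation}
\label{P}\tag{P}
\begin{aligned}
&\text{\ttfamily minimize} && \sum_{j\in J} g_j(x_j)\\
&\text{\ttfamily subject to} && Ax=b,\\
& && 0\le x_j\le u_j,\quad \forall j\in J.
\end{aligned}
\end{equation}
It is a linear program when $g_j(z)=c_jz$. If, in addition, the data are rational, $L$ denotes the total binary length of $A,b,c,u$.

A \emph{term} of a square submatrix is the product of the numbers $|a_{ij}|$ over a perfect matching of its factor graph. Different matchings count as different terms, even if the products are equal.

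\begin{definition}
The \emph{gap} $\kappa(A)$ is the smallest ratio of the largest term to the second largest term, over all square submatrices with at least two terms. It is $\infty$ if there is no such submatrix. The matrix $A$ is \emph{dominant} if $\kappa(A)\ge160m^2$.
\end{definition}

The edges of a cycle $Z$ of $G$ split into two matchings. The \emph{ratio} $\rho(Z)\ge1$ is the larger of their two products divided by the smaller. The networks of \cite{riazanov} have $\rho(Z)=1$ for every cycle. In general,
\begin{equation}\label{cycles}
\kappa(A)\ge\min_Z\rho(Z).
\end{equation}
Indeed, a matching with the largest term differs from any other matching on some disjoint cycles, and by maximality it has the larger product on each of them.

\subsection{Definitions and properties}

The gap is unchanged by changes of signs and by scaling of rows and columns. It does not decrease when we pass to a submatrix. Also $\kappa([A\ \Id])=\kappa(A)$, so inequalities can be handled by slack variables, at the price of at most doubling $m$. Here are three families of dominant matrices. In each, $K=160m^2$ and the signs are arbitrary.

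\begin{enumerate}
\item \emph{Any pattern.} Let $|a_{ij}|=t^{\alpha_{ij}}$ on the edges of any bipartite graph. For $\alpha$ outside finitely many hyperplanes, all cycle ratios tend to infinity with $t$. By \eqref{cycles}, $A$ is dominant for large $t$.

\item \emph{Dense matrices.} Suppose that all entries are nonzero and $|a_{ij}a_{i+1,j+1}|\ge K|a_{i,j+1}a_{i+1,j}|$. In any square submatrix, undoing an inversion multiplies a term by at least $K$, so $A$ is dominant. Examples are $\pm K^{ij}$ and the Gaussian kernel $\exp(-d^2(i-j)^2)$ with $2d^2\ge\ln K$.

\item \emph{Planar patterns.} A plane graph has antisymmetric integer edge weights $\alpha$, with $|\alpha|\le m$, whose sum around each counterclockwise cycle is the number of faces it encloses. Such weights are used to isolate matchings, see \cite{datta}. Taking $|a_{ij}|=K^{\alpha(i\to j)}$ gives a dominant matrix whose entries have $O(m\log m)$ bits.
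\end{enumerate}

From now until Theorem \ref{sharp} we assume that $A$ is dominant, and we put
\[ q=2^{-1/(4n)}. \]
The letter $C$ denotes constants, at least $2$, that depend only on the instance \eqref{P} and may change from line to line. For a rational linear program each of them is $2^{O(L)}$. This follows in each case from the standard bounds on nonzero subdeterminants and on basic solutions of linear systems \cite[Chs.~3 and 10]{schrijver}.

\begin{lemma}\label{jacobi}
Let $B$ be a square submatrix of $A$ that has a term. Then $B$ is nonsingular. Order its rows so that the largest term is on the diagonal, and let $W_{jj}=0$ and $W_{jk}=|B_{jk}/B_{jj}|$ for $k\ne j$. Then $\|W^t\|_\infty\le C\,2^{-t/n}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $d_i$ be the degree of row $i$ in $G$. In any square submatrix, the sum of all terms is at most the largest term times $\prod_i(1+d_i/\kappa(A))$, where $i$ ranges over its rows. To see this, group the terms by their entry in the first row and apply induction to each group. In all groups but one, the largest term of the group is at most $1/\kappa(A)$ times the largest term overall.

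The product is at most $e^{m/\kappa(A)}<5/4$. So the other terms of $B$ add up to less than a quarter of the largest, and $B$ is nonsingular. For the same reason $|\det(\Id-\sigma W)|\ge1/2$ for all complex $\sigma$ with $|\sigma|\le2^{1/n}$. By Cramer's rule, $(\Id-\sigma W)^{-1}$ is analytic and bounded by $C$ on this disk. Its Taylor coefficients are the matrices $W^t$, and Cauchy's estimate finishes the proof.
\end{proof}

The next notion allows us to treat solutions on $G$ and on computation trees together.

\begin{definition}
Let $H$ be an induced subgraph of $G$. A \emph{layered cover} of $H$ is a finite graph $T$ with a homomorphism $\Gamma:T\to H$ and a \emph{height} $h(v)\in\{0,1,\dots,\infty\}$ for each vertex, such that:
\begin{itemize}
\item $h(v')\ge h(v)-1$ whenever $v$ and $v'$ are adjacent;
\item if $h(v)\ge1$, then $\Gamma$ maps the neighbors of $v$ bijectively onto the neighbors of $\Gamma(v)$ in $H$.
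\end{itemize}
\end{definition}

We call $v$ a \emph{copy} of $\Gamma(v)$, and copies inherit all the data of their images. The graph $H$, with all heights infinite, is a layered cover of itself. A disjoint union of layered covers is a layered cover.

A \emph{labeling} $z=(x,y)$ of $T$ assigns a real number $x_v$ to each column copy and $y_v$ to each row copy. Let $S$ be the skew-symmetric matrix on $I\cup J$ whose nonzero entries are $S_{ji}=a_{ij}$ and $S_{ij}=-a_{ij}$. Write $(Sz)_v=\sum_{v'\sim v}S_{\Gamma(v)\Gamma(v')}z_{v'}$. For $\eta\ge0$, the labeling is \emph{$\eta$-monotone above $h$} if
\begin{equation}\label{mono}
(z_v-z_{v'})\big((Sz)_v-(Sz)_{v'}\big)\ge-\eta
\end{equation}
for any two copies $v,v'$ of the same vertex with heights greater than $h$.

For a vertex $k$ of $H$, the \emph{width} $w_k(h)$ is the largest difference between the labels of two copies of $k$ of height at least $h$. It is zero if there are no such copies. The \emph{energy} is the nonincreasing function
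\[ E(h)=\max_{ij\in H}\ |a_{ij}|\,w_i(h)\,w_j(h). \]
All our convergence results rest on the following lemma.

\begin{lemma}\label{energy}
If a labeling is $\eta$-monotone above $h_0$, then for all $h\ge h_0$
\[ E(h)\le 2q^{2(h-h_0)}E(h_0)+10n\eta . \]
\end{lemma}

\begin{proof}
Fix $h\ge h_0$, and write $E=E(h)$ and $w_k=w_k(h)$. Let $v\bar v$ and $v'\bar v'$ be edges of $T$ with $\Gamma(v)=\Gamma(v')=k$ and $\Gamma(\bar v)=\Gamma(\bar v')=l$, whose four ends have height at least $h+n$. Put
\[ P=|S_{lk}(z_v-z_{v'})(z_{\bar v}-z_{\bar v'})|. \]
In Steps 1--4 we prove that
\begin{equation}\label{pair}
P\le\max\{2n\eta,\ E/10\}.
\end{equation}
Assume $P>2n\eta$. By skew-symmetry we may exchange $k$ and $l$, if necessary, so that the expression inside the absolute value is positive.

\emph{Step 1: tracing the power.} Consider the non-backtracking walks $\om=(l,k,k_1,\dots,k_r)$ in $H$ with $0\le r\le n$. They form a tree with root $\om_0=(l,k)$, in which the parent $\om^-$ of $\om$ is obtained by deleting its last vertex, or \emph{end}. Each walk has one lift to $T$ starting with $(\bar v,v)$ and one starting with $(\bar v',v')$. Both lifts end at height at least $h+n-r$. Let $\delta(\om)$ be the label at the end of the first lift minus the label at the end of the second.

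Put $p(\om_0)=P$. For any other walk, with last step from $k'$ to $k''$, put $p(\om)=S_{k'k''}\,\delta(\om^-)\,\delta(\om)$. If $r<n$, then \eqref{mono} at the ends of the two lifts of $\om$ reads
\begin{equation}\label{balance}
\sum_{\om'\text{ child of }\om}p(\om')\ge p(\om)-\eta .
\end{equation}

Define \emph{shares} by $f(\om_0)=1$ and, for a child $\om'$ of $\om$,
\[ f(\om')=f(\om)\,\frac{p(\om')^+}{\max\{p(\om),\ \sum_{\om''}p(\om'')^+\}} . \]
Here $p^+=\max\{p,0\}$, and the sum is over the children of $\om$. Children of a walk with share zero get share zero. A walk with positive share has $p>0$, and if $f(\om')>0$ then
\begin{equation}\label{share}
f(\om')\le f(\om),\qquad \frac{p(\om')}{p(\om)}\ge\frac{f(\om')}{f(\om)} .
\end{equation}
Hence $p(\om)\ge Pf(\om)$ whenever $f(\om)>0$. By \eqref{balance}, the children of such a walk with $r<n$ have total share at least $f(\om)(1-\eta/p(\om))\ge f(\om)-\eta/P$.

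\emph{Step 2: two heavy walks meet.} Call $\om$ \emph{heavy} if $f(\om)\ge\tau$, where $\tau=1/(4m)$. Ancestors of heavy walks are heavy. Suppose that all heavy walks have distinct ends. Then there are at most $n$ of them, each has $r<n$, and together they have at most $2m$ children. Sum the last inequality of Step 1 over the heavy walks. It shows that those children which are not heavy have total share at least $1-n\eta/P>1/2$. But this total is at most $2m\tau=1/2$, a contradiction.

Let $\Omega$ be a maximal subtree of heavy walks that contains $\om_0$ and has distinct ends. By the above, there is a heavy walk $\om^*\notin\Omega$ whose parent is in $\Omega$. The ends of the walks in $\Omega$, joined by the last edges of the walks in $\Omega\setminus\{\om_0\}$, form a tree $R$ in $H$. By maximality the end of $\om^*$ lies in $R$. The last edge $e^*$ of $\om^*$ is not an edge of $R$, since otherwise $\om^*$ would belong to $\Omega$ or would backtrack.

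\emph{Step 3: scaling.} Choose positive numbers $s_{k'}$ on the vertices of $R$, starting from $s_k=|\delta(\om_0)|$, so that the scaled entries
\[ \tilde a_{k'k''}=|S_{k'k''}|\,s_{k'}s_{k''}/P \]
equal $1$ on the edges of $R$. Put $\tilde w_{k'}=w_{k'}/s_{k'}$. For a walk $\om$ with end $k'\in R$ put $\tilde\delta(\om)=|\delta(\om)|/s_{k'}$, so that $\tilde\delta(\om)\le\tilde w_{k'}$.

With the convention $\tilde\delta(\om_0^-)=f(\om_0^-)=1$, we have $p(\om)=P\tilde\delta(\om^-)\tilde\delta(\om)$ for all $\om\in\Omega$. Let $\om'$ be a heavy child of $\om\in\Omega$ with last edge $e$ and with end in $R$. Then $p(\om')=P\tilde a_e\tilde\delta(\om)\tilde\delta(\om')$, and \eqref{share} gives
\[ \tilde a_e\,\tilde\delta(\om')=\tilde\delta(\om^-)\frac{p(\om')}{p(\om)}
\ge\frac{\tilde\delta(\om^-)}{f(\om^-)}\,f(\om'). \]
By induction $\tilde\delta\ge f\ge\tau$ on $\Omega$, and $\tilde a_{e^*}\tilde\delta(\om^*)\ge\tau$. In particular $\tilde w\ge\tau$ on $R$.

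Put $\Lambda=E/(P\tau^2)$. Every edge $k'k''$ of $H$ with both ends in $R$ satisfies
\[ \tilde a_{k'k''}\,\tilde w_{k'}\tilde w_{k''}\le E/P=\tau^2\Lambda . \]
So all scaled entries are at most $\Lambda$, and $\Lambda\ge1$. Each vertex of $R$ lies on an edge of $R$, so the same inequality gives $\tilde w\le\tau\Lambda$ on $R$. Therefore $\tilde\delta(\om^*)\le\tau\Lambda$ and $\tilde a_{e^*}\ge1/\Lambda$.

\emph{Step 4: a minor with a small gap.} Consider the edges $e\notin R$ with both ends in $R$ and $\tilde a_e\ge1/\Lambda$. The edge $e^*$ is one of them. Choose $e$ among them so that the cycle $Z$ in $R+e$ is shortest. A chord of $Z$ closes a shorter cycle with $R$, so its scaled entry is less than $1/\Lambda\le1$.

Take the scaled square submatrix on the rows and columns of $Z$. All its entries except $\tilde a_e$ are at most $1$, so no term exceeds $\max\{1,\tilde a_e\}$. The two matchings of $Z$ give the terms $1$ and $\tilde a_e\in[1/\Lambda,\Lambda]$. Hence
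\[ 160m^2\le\kappa(A)\le\Lambda=16m^2E/P, \]
which proves \eqref{pair}.

\emph{Step 5: from pairs to widths.} Suppose that any two points of a finite set in the plane satisfy $|x-x'|\,|y-y'|\le\Delta$. We claim that the product of its horizontal and vertical widths is at most $5\Delta$. Let the horizontal width be $d>0$, and take two points that attain it. Their ordinates differ by at most $\Delta/d$. Every point is at horizontal distance at least $d/2$ from one of the two, hence at vertical distance at most $2\Delta/d$ from it. This proves the claim.

Apply the claim to the pairs of labels on the copies of an edge $ij$ whose ends have height at least $h+n$. Every copy of $i$ or $j$ of height at least $h+n+1$ is an end of such an edge. So \eqref{pair} gives
\[ E(h+n+1)\le\max\{10n\eta,\ E(h)/2\}. \]
The lemma follows by iteration, since $n+1\le2n$.
\end{proof}

The next lemma says that a coordinate which is determined by the constraints is already nearly determined by their local copies. We write $A_H$ for the submatrix of $A$ corresponding to $H$.

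\begin{lemma}\label{pin}
Let $T$ be a layered cover of $H$ with finite heights. Let $X_j\subseteq[0,u_j]$ be closed intervals, and let $x^\circ$ be a point of
\[ Q=\Big\{\xi\in\prod\nolimits_jX_j:\ A_H\xi=b'\Big\}. \]
Let the column copies carry values $x_v\in[0,u_v]$. Suppose that, at all heights greater than $h_0$, these values lie within $\eps$ of the intervals $X_j$ and satisfy the copies of the equations $A_H\xi=b'$ up to $\eps$. If coordinate $j$ is constant on $Q$, then every copy $v$ of $j$ of height $h\ge h_0$ satisfies
\[ |x_v-x_j^\circ|\le C(\eps+q^{h-h_0}), \]
where $C$ depends only on $A$ and $u$.
\end{lemma}

\begin{proof}
Let $J_0$ be the set of columns $j$ for which $\xi_j$ is an endpoint of $X_j$ throughout $Q$. We first prove the stronger bound
\begin{equation}\label{pin0}
|x_v-x_j^\circ|\le C(\eps+q^{2(h-h_0)}),\qquad j\in J_0 .
\end{equation}
It is trivial if $h=h_0$ or if $X_j$ is a point. Otherwise, by symmetry, suppose that $\xi_j=\min X_j$ on $Q$. Then $x^\circ$ maximizes $\xi_j$ on $Q$. By linear programming duality there is $y^\circ$ such that $\lambda^\circ=A_H^\top y^\circ$ satisfies $\lambda_j^\circ\le-1$ and
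\[ \lambda_k^\circ(x_k^\circ-\xi_k)\ge0\quad\text{for all columns }k\text{ and }\xi_k\in X_k . \]
The displayed conditions only prescribe signs of coordinates of $A_H^\top y^\circ$, so we can take $\|y^\circ\|_\infty\le C$.

Label the disjoint union of $T$ and $H$ by $(x,0)$ on $T$ and by $(x^\circ,y^\circ)$ on $H$. The left side of \eqref{mono} vanishes for two copies in $T$. For a copy in $T$ of height greater than $h_0$ and the copy in $H$, it is at least $-\eps|\lambda_k^\circ|$ at a column $k$, and at least $-\eps|y_i^\circ|$ at a row $i$. So the labeling is $C\eps$-monotone above $h_0$, and $E(h_0)\le C$. The neighbors of $v$ have label $0$, and therefore
\[ |x_v-x_j^\circ|\le\sum_i|a_{ij}y_i^\circ|\,|x_v-x_j^\circ|\le mE(h-1). \]
Lemma \ref{energy} now gives \eqref{pin0}.

Next let $j\notin J_0$ be constant on $Q$, and let $B$ consist of the columns of $A_H$ outside $J_0$. By averaging, $Q$ has a point whose coordinates outside $J_0$ are all interior to their intervals. So coordinate $j$ vanishes on $\ker B$, and the $j$-th unit vector is a combination of rows of $B$. Let $I'$ be a minimal set of rows with this property, and let $J'$ be the set of columns of $B$ adjacent to $I'$.

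By minimality, the rows $I'$ of $B$ are independent. After column $j$ is deleted they become dependent, while each proper subset stays independent. By Lemma \ref{jacobi}, $I'$ cannot be matched into $J'\setminus\{j\}$. By Hall's theorem some subset of $I'$ has fewer neighbors in $J'\setminus\{j\}$ than elements. That subset is dependent, so it is $I'$ itself. Thus $|J'|\le|I'|$, and the submatrix on $I'\times J'$ is square and nonsingular. Let $W$ be its matrix from Lemma \ref{jacobi}.

For $k\in J'$ let $\zeta_k(h')$ be the largest value of $|x_{v'}-x_k^\circ|$ over the copies $v'$ of $k$ of height at least $h'$, or zero if there are none. Put $h_1=\lceil(h_0+h)/2\rceil$. At each copy of $k$, use the equation of the adjacent row that is matched to $k$ in the largest term. This equation involves only columns of $J'\cup J_0$. With \eqref{pin0} we obtain, coordinatewise,
\[ \zeta(h'+2)\le W\zeta(h')+C(\eps+q^{h-h_0}),\qquad h'\ge h_1 . \]
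Iterate this $t=\lfloor(h-h_1)/2\rfloor$ times. Lemma \ref{jacobi} gives $\|W^t\|_\infty\le Cq^{h-h_0}$ and $\sum_r\|W^r\|_\infty\le C$, and the result follows.
\end{proof}

\section{Belief Propagation algorithm for (P)}

\subsection{Min-Sum algorithm}

The variable functions are
\[ \phi_j(z)=\begin{cases}g_j(z)&\text{if }0\le z\le u_j,\\+\infty&\text{otherwise.}\end{cases} \]
Algorithm 1 is the standard Min-Sum algorithm \cite[Algorithm 1]{gamarnik}, with one factor for each equation. It uses no damping or reweighting. A minimum over the empty set is $+\infty$.

\begin{algorithm}[!h]
\caption{BP for \eqref{P}}
\begin{algorithmic}[1]
\State Set $\mu^0_{i\to j}\equiv0$ for every edge $ij$ of $G$.
\For{$t=1,\dots,N$}
\State For every edge $ij$ compute
\[ \mu^t_{j\to i}(z)=\phi_j(z)+\sum_{i'\sim j,\ i'\ne i}\mu^{t-1}_{i'\to j}(z). \]
\State For every edge $ij$ compute
\[ \mu^t_{i\to j}(z)=\min_{\substack{\xi:\ \xi_j=z\\ (A\xi)_i=b_i}}\ \sum_{k\sim i,\ k\ne j}\mu^t_{k\to i}(\xi_k). \]
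\EndFor
\State Form the beliefs $\beta_j^N=\phi_j+\sum_{i\sim j}\mu^N_{i\to j}$.
\State For each $j$ return any minimizer $\hat x^N_j$ of $\beta_j^N$.
\end{algorithmic}
\end{algorithm}

\subsection{Computation trees}

The \emph{computation tree} $T_j^N$ has as vertices the non-backtracking walks in $G$ of length at most $2N$ that start at column $j$. Each walk is joined to its extensions by one step, and the root is the walk of length zero. Let $\Gamma$ map a walk to its end, and give a walk of length $r$ the height $2N-r$. Then $T_j^N$ is a layered cover of $G$. Column copies have even heights and row copies have odd heights.

The \emph{tree problem} is to minimize $\sum_v\phi_v(x_v)$, summed over the column copies, subject to the equations of all row copies. The following fact is standard, see \cite{gamarnik,moallemi}. It holds because the updates of Algorithm 1 are the dynamic programming recursion on $T_j^N$.

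\begin{lemma}\label{tree}
The belief $\beta_j^N(z)$ is the optimal value of the tree problem with the root variable fixed to $z$.
\end{lemma}

For the rest of this subsection let \eqref{P} be feasible. Its feasible points lift to the tree, so the tree problem has an optimal solution $x$ with root value $\hat x_j^N$. The constraints are polyhedral and the functions $g_j$ are finite. Hence there are Lagrange multipliers $y_v$ on the row copies \cite[Sec.~28]{rockafellar}, such that every column copy $v$ satisfies
\begin{equation}\label{kkt}
\lambda_v:=\sum_{v'\sim v}a_{v'v}\,y_{v'}\in\partial\phi_v(x_v).
\end{equation}
Since subdifferentials are monotone, $(x,y)$ is a $0$-monotone labeling. To make use of Lemma \ref{energy} we need a bound on the multipliers that does not grow with $N$. We prove one on the part of the tree that matters.

Call a column \emph{free} if its variable is not constant on the feasible set of \eqref{P}, and \emph{fixed} otherwise. From now on $H$ is the subgraph induced by the free columns and the rows adjacent to them. Each row of $H$ contains at least two free columns, because a single one would be determined by that row. Substituting the values of the fixed variables turns \eqref{P} into an equivalent \emph{reduced problem} with equations $A_Hx=b'$.

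Let $j$ be free, and let $T'$ be the component of the root in $\Gamma^{-1}(H)\subseteq T_j^N$. It is a layered cover of $H$, and it contains all neighbors of each of its column copies. Apply Lemma \ref{pin} to $T_j^N$ and the feasible set of \eqref{P}, with $\eps=0$ and $h_0=0$. It shows that copies of fixed variables at height at least $h$ are within $Cq^h$ of their values. So every row copy $v\in T'$ of height greater than $h$ satisfies
\begin{equation}\label{rows}
\Big|\sum_{v'\sim v,\ v'\in T'}a_{vv'}x_{v'}-b'_v\Big|\le Cq^h .
\end{equation}

\begin{lemma}\label{mult}
There are $N_0$ and $M_0\ge1$, depending only on the instance, such that for $N>N_0$ all row copies in $T'$ satisfy $|y_v|\le M_0$. For a rational linear program, $N_0=O(nL)$ and $\log M_0=O(nL\log n)$.
\end{lemma}

\begin{proof}
Let $M$ be the largest $|y_v|$ in $T'$, and let $1\le h<N$. The constants below do not depend on $h$ or $N$. For each free column, choose two vertices of the feasible polytope that differ in this coordinate. The difference is at least $1/C$. Let $\mathcal X$ be the set of all chosen vertices.

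\emph{High rows.} Take $T'$ with the labeling $(x,y)$. For each $\xi\in\mathcal X$ add a disjoint copy of $H$ labeled by $(\xi,0)$. At columns, the left side of \eqref{mono} is nonnegative for two copies in $T'$, and zero for two added copies. For a mixed pair of copies of a column $k$, \eqref{kkt} gives
\[ (x_v-\xi_k)\lambda_v\ge\phi_k(x_v)-\phi_k(\xi_k)\ge-C . \]
At rows of height greater than $h$, the left side is at least $-CMq^h$ by \eqref{rows}. Since $E(h)\le CM$, Lemma \ref{energy} yields $E(2h)\le C(1+Mq^h)$.

Because of the added copies, every column of $H$ has width at least $1/C$, and every row has a copy of infinite height with label $0$. Therefore
\begin{equation}\label{high}
|y_v|\le C(1+Mq^h)\quad\text{if }v\in T',\ h(v)\ge2h .
\end{equation}

\emph{Low rows.} Let $v\in T'$ be a row copy of height less than $2h$. Let $v_1$ be its ancestor of height $2h$, which is a column copy. Let $v_2$ be the parent of $v_1$. It lies in $T'$ and satisfies \eqref{high}. Let $D$ consist of $v_1$ and all its descendants in $T_j^N$, so that $|D|\le n^{2h+1}$.

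The row $\Gamma(v)$ has two free columns, so $v$ has a child $v_3$ that is a copy of a free column. Take $\xi,\xi'\in\mathcal X$ that differ in this column by at least $1/C$. Define $x'$ on $D$ as the lift of $\xi'$ on $v_3$ and its descendants, and as the lift of $\xi$ elsewhere. Then $x'$ respects the capacities and satisfies all equations in $D$ except the one at $v$. There the residual has absolute value at least $1/C$. Exchanging $\xi$ and $\xi'$ if necessary, we may assume that its product with $y_v$ is nonnegative.

Sum the subgradient inequalities given by \eqref{kkt} over the column copies $v'$ in $D$, and regroup the sum by rows:
\[ C|D|\ge\sum_{v'}\lambda_{v'}(x'_{v'}-x_{v'})\ge\frac{|y_v|}{C}-C|y_{v_2}| . \]
Together with \eqref{high}, this shows that $M\le C(n^{2h+1}+Mq^h)$. Let $N_0$ be the least $h$ with $Cq^h\le1/2$ for this constant $C$. Then $M\le2Cn^{2N_0+1}$ for $N>N_0$, and $N_0=O(n\log C)$.
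\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
Let $A$ be dominant, and let $b$, $u$ and the convex costs be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that \eqref{P} is feasible and that $x_j$ has the same value $x_j^*$ in all optimal solutions. Then $\hat x_j^N\to x_j^*$, for every choice of minimizers of the beliefs.
\item[(b)] If, in addition, the costs are linear, then
\[ |\hat x_j^N-x_j^*|\le C_0\,2^{-N/(8n)}, \]
where $C_0$ does not depend on $N$. For rational data, $\log C_0=O(nL\log n)$.
\item[(c)] If \eqref{P} is infeasible, then some belief is identically $+\infty$ for all large $N$. For a rational linear program, $O(nL)$ iterations suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) and (b) together. If $j$ is fixed, Lemma \ref{pin} gives $|\hat x_j^N-x_j^*|\le Cq^{2N}$. So let $j$ be free, and let $x$, $y$ and $T'$ be as above. We may assume $N>N_0$, since smaller $N$ are covered by taking $C_0\ge u_j2^{N_0/(8n)}$.

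Let $x^*$ be an optimal solution of the reduced problem. Let $y^*$ be a vector of Lagrange multipliers for it, with $\|y^*\|_\infty\le C$, and put $\lambda^*=A_H^\top y^*$. For a linear program we take $y^*$ to be a basic dual solution. For each free column $k$ the function
\[ \psi_k(z)=\phi_k(z)-\phi_k(x_k^*)-\lambda_k^*(z-x_k^*) \]
is nonnegative, convex, and continuous on $[0,u_k]$. Let $X_k$ be the closed interval on which it vanishes. If $A_H\xi=b'$, then $\sum_k\psi_k(\xi_k)$ is the cost of $\xi$ minus the optimal cost. So the optimal set of the reduced problem is
\[ Q=\Big\{\xi\in\prod\nolimits_kX_k:\ A_H\xi=b'\Big\}, \]
and coordinate $j$ is constant on $Q$.

Label the disjoint union of $T'$ and $H$ by $(x,y)$ and $(x^*,y^*)$, and put $h=\lfloor N/2\rfloor$. At columns, \eqref{mono} holds with $\eta=0$ by monotonicity of subdifferentials. At rows above height $h$ it holds with $\eta=CM_0q^h$, by \eqref{rows} and Lemma \ref{mult}. Since $E(h)\le CM_0$, Lemma \ref{energy} gives $E(2h)\le CM_0q^h$. By \eqref{kkt}, every copy $v\in T'$ of a column $k$ at height greater than $2h$ satisfies
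\begin{align*}
\psi_k(x_v)&\le(\lambda_v-\lambda_k^*)(x_v-x_k^*)\\
&\le mE(2h)\le CM_0q^h .
\end{align*}

It follows that all these values $x_v$ lie within some $\eps_N$ of the intervals $X_k$, where $\eps_N\to0$ depends only on $N$ and the instance. For linear costs,
\[ \psi_k(z)=|c_k-\lambda_k^*|\operatorname{dist}(z,X_k)\quad\text{on }[0,u_k]. \]
Here either $c_k=\lambda_k^*$ and $X_k=[0,u_k]$, or $|c_k-\lambda_k^*|\ge1/C$. So in the linear case we can take $\eps_N=CM_0q^h$.

Now apply Lemma \ref{pin} to $T'$ and $Q$ with $h_0=2h\le N$, using \eqref{rows} for the equations. The root has height $2N$, so
\[ |\hat x_j^N-x_j^*|\le C(\eps_N+q^{2h}+q^N). \]
This proves (a). It also proves (b), because $q^h\le2\cdot2^{-N/(8n)}$.

For (c), let $(\bar x,\bar y)$ be a saddle point of
\[ \min_{0\le\xi\le u}\ \max_{\|y\|_\infty\le1}\ y^\top(b-A\xi), \]
and put $r=b-A\bar x$. Then $\bar y_ir_i=|r_i|$ for all $i$, and $\bar x$ maximizes $\bar y^\top A\xi$ over the box. Since \eqref{P} is infeasible, some row $i$ has $|r_i|\ge1/C$. Let $j$ be a column adjacent to $i$.

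If $\beta_j^N$ is finite somewhere, then by Lemma \ref{tree} the tree problem has a feasible point $x$. Label the disjoint union of $T_j^N$ and $G$ by $(x,0)$ and $(\bar x,\bar y)$. The two properties of the saddle point say that this labeling is $0$-monotone above $0$. At the copy $v$ of $i$ adjacent to the root, Lemma \ref{energy} gives
\begin{align*}
|r_i|&=\bar y_i\sum_{v'\sim v}a_{vv'}\big(x_{v'}-\bar x_{\Gamma(v')}\big)\\
&\le mE(2N-2)\le Cq^{4N}.
\end{align*}
This is possible only for $N=O(n\log C)$.
\end{proof}

The number of iterations depends only on the length of the costs, and not on the margin of optimality. So ties can be removed by an exponentially small deterministic perturbation.

\begin{corollary}
An exact optimal solution of any feasible rational linear program \eqref{P} with a dominant matrix can be obtained by perturbing the costs deterministically, running Algorithm 1 once for $O(n^4L\log n)$ iterations, and rounding each coordinate.
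\end{corollary}

\begin{proof}
Number the columns $1,2,\dots$ and replace $c_j$ by $c_j+\theta^j$. For a suitable $\theta=2^{-O(L)}$, the unique new optimum is the lexicographically least optimal vertex of the original program. The new instance has length $O(n^2L)$. The coordinates of the vertex have denominators $2^{O(L)}$, so continued fractions recover them from approximations with error $2^{-O(L)}$ \cite[Ch.~6]{schrijver}. Apply Theorem \ref{main}(b).
\end{proof}

We now drop the assumption that $A$ is dominant and show that a condition of this form is needed. We say that BP \emph{solves} a program with a unique optimum $x^*$ if $\hat x^N\to x^*$ for every choice of minimizers.

\begin{theorem}\label{sharp}
(a) Let $A$ be any matrix with $\kappa(A)<\infty$. By dividing one entry by $\kappa(A)$ and changing signs, one can obtain a matrix $A'$ such that BP does not solve some linear program with matrix $[A'\ \Id]$ and a unique optimum.

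(b) For each integer $r\ge4$ there is a linear program with $m=6r+1$, with all cycle ratios equal to $r-2$, and with a unique optimum $x^*$, such that one belief has the same unique minimizer $\hat x_j^N\ne x_j^*$ for every $N$.
\end{theorem}

\begin{proof}
(a) Take a submatrix that attains the gap. Divide by $\kappa(A)$ an entry that occurs in its largest term but not in the second largest. Both terms are now maximal. By duality for the assignment problem with weights $\log|a_{ij}|$, the submatrix can be scaled so that all entries have absolute value at most $1$, with equality on both matchings. So the entries of absolute value $1$ contain a cycle $Z$. Let $d_j>0$ be the scaling factors of the columns.

Choose the signs so that the submatrix of $A'$ on the rows and columns of $Z$ is nonsingular. This is possible because, for random signs, the mean square of its determinant is the sum of the squares of its terms. Let all costs be zero. Give the columns of $Z$ capacities $2d_j$, and the other columns of $A'$ capacity $0$. For a row $i$ of $Z$, put $b_i=\sum_{j\in Z}a'_{ij}d_j$ and give its slack capacity $0$. For any other row, put $b_i=\sum_j|a'_{ij}|u_j$ and give its slack capacity $2b_i$, so that the row restricts no column of $A'$. The program has exactly one feasible point, and it has $x_j=d_j$ on $Z$.

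Write $x_j=d_j(1+z_j)$, with $z_j\in[-1,1]$, for the columns of $Z$. Each row of $Z$ becomes a homogeneous equation in $z$ in which two coefficients attain the largest absolute value. So any value of one variable can be compensated by one other variable. By induction, all messages to columns of $A'$ vanish on $[0,u_j]$, and $\mu^t_{j\to i}=\phi_j$ on all edges. Hence $\beta_j^N=\phi_j$ for every column of $Z$ and every $N$, and the algorithm may return any point of $[0,2d_j]$.

(b) Put $\gamma=1/(r-2)$. Minimize $-x_0$ subject to
\begin{gather*}
x_0+x_1+\dots+x_r=0,\\
x_k=z_k-\gamma z_k',\qquad z_k'=z_k\qquad(1\le k\le r),
\end{gather*}
where $x_0\in[0,\gamma]$, $x_k\in[-\gamma,1]$ and $z_k,z_k'\in[0,1]$. A shift of the variables $x_k$ brings this to the form \eqref{P}. The only cycles are the $r$ four-cycles through $z_k$ and $z_k'$, and they have ratio $1/\gamma$. Since $x_k=(1-\gamma)z_k\ge0$, the only feasible point is zero.

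In each equation except the first, any admissible value of one variable can be completed by admissible values of the others. In the first equation, any admissible values of $x_0$ and of one $x_k$ can be completed, because the sum of the other $r-1$ variables ranges over $[-1-\gamma,\,r-1]$. By induction, every message from a row is constant on the interval of the variable that receives it. So the belief of $x_0$ is $-x_0$ plus a constant, and $\hat x_0^N=\gamma$ for all $N$.
\end{proof}

Changing one entry by a factor $t\ge1$ changes the gap by at most that factor. So Theorems \ref{main} and \ref{sharp}(a) show that, within a factor $O(m^2)$, the gap is the smallest change of one entry that allows a counterexample for some choice of signs. For widely separated magnitudes the answer is exact. Following \cite{abgj}, call real weights $\alpha_{ij}$ on the edges of a bipartite graph \emph{tropically generic} if every induced subgraph has at most one perfect matching of maximum weight.

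\begin{corollary}\label{tropical}
The weights $\alpha$ are tropically generic if and only if the following holds for all sufficiently large $t$: for every choice of signs in $A=(\pm t^{\alpha_{ij}})$, BP solves every linear program \eqref{P} with matrix $[A\ \Id]$ that has a unique optimum.
\end{corollary}

\begin{proof}
If $\alpha$ is tropically generic, then $\kappa([A\ \Id])\to\infty$ as $t\to\infty$, and Theorem \ref{main} applies. Otherwise $\kappa(A)=1$ for all $t>1$, and Theorem \ref{sharp}(a) gives a counterexample by changing signs only.
\end{proof}

\section{CONCLUSIONS}

The scope of Min-Sum in linear programming is not limited to programs with two constraints per variable. On any factor graph, sufficiently unbalanced cycles make it converge for all data, and in polynomially many iterations. This complements the results of \cite{gamarnik,riazanov} and does not contain them. A ratio-balanced network with a cycle has gap one, and its analysis relies on the signs and on the network structure, which our proof does not use.

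Several questions remain. The smallest gap that guarantees convergence lies between order $m$ and order $m^2$, and we have not determined it. Our bounds count iterations, and we have not bounded the number of linear pieces of the messages, so they are not bounds on the total running time. Finally, we do not know an efficient test of dominance for a general matrix, or a characterization of the matrices with prescribed signs on which the algorithm always succeeds.

\end{document}
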